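# The Distortion of Sparse JL on Every Subspace of Feature Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature hashing and sparse Johnson-Lindenstrauss (JL) transforms project feature vectors into $\mathbb R^m$ using $s$ nonzero entries per column. Jagadeesan (NeurIPS '19) determined their accuracy on a single vector, in the worst case over vectors with a given $\ell_\infty$-to-$\ell_2$ ratio. Heidary (2026) gave parameters that suffice for all subspaces of a given dimension.

We determine the distortion of sparse JL on *each individual subspace*, up to universal constant factors, at polynomially small failure probability. The result covers every sparsity $s\le m/2$ and both the uniform and the block construction. The distortion is a sum of three scalar moment terms. One is the single-vector error studied by Jagadeesan, with no loss from a net. The other two measure how leverage scores accumulate in hash buckets. In particular, we obtain necessary and sufficient conditions for her guarantee to hold simultaneously on a subspace.

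## 1 Introduction

A learner that works with hashed features manipulates linear combinations of its data. It therefore needs the projection to preserve a whole subspace. Whether a very sparse projection does so depends on the subspace, and this paper identifies the dependence.

### Random Projections

Let $A$ be an $m\times n$ sparse JL matrix with sparsity $s$ (see Section 1.1). Its error on a vector $x$ is
$$R(x)=|Ax|^2-|x|^2,$$
where $|\cdot|$ is the Euclidean norm. For a $d$-dimensional subspace $E\subseteq\mathbb R^n$ with unit sphere $E_1$, the *distortion* is
$$\Delta=\sup_{x\in E_1}|R(x)|.$$

Kane and Nelson [KN] analyzed $d=1$, and Nelson and Nguyen [NN] conjectured the analogous bound for all $d$. After progress in [Coh, CDD, Tik, Tro], the conjecture was proved for the block construction.

**Theorem 1.1 ([Hei]).** *Block sparse JL with suitable $m=O(\epsilon^{-2}(d+\ln(1/\delta)))$ and $s=O(\epsilon^{-1}\ln(d/\delta))$ satisfies $\mathbb P[\Delta>\epsilon]\le\delta$ for every $d$-dimensional subspace.*

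### Connection to Feature Hashing

Feature hashing [W+] is the case $s=1$. Its accuracy is usually explained through the sets $S_v=\{x:\|x\|_\infty\le v|x|\}$. Let $v(m,\epsilon,\delta,s)$ be the supremum of those $v\le1$ for which each fixed $x\in S_v$ has $|Ax|\in(1\pm\epsilon)|x|$ with probability above $1-\delta$. Freksen, Kamma and Larsen [FKL] found this function for $s=1$, and Jagadeesan treated general $s$.

**Theorem 1.2 ([Jag], abridged).** *Consider uniform sparse JL with $s\le m/e$ and small $\epsilon,\delta$, and let $p=\ln(1/\delta)$. Then $v(m,\epsilon,\delta,s)$ is $0$ for small $m$ and $1$ for large $m$. In two intermediate regimes, within $\Theta(\epsilon^{-2}p)\le m\le\epsilon^{-2}e^{\Theta(p)}$, it is $\Theta(\sqrt{\epsilon s}\min(B_1,B_2))$ and $\Theta(\sqrt{\epsilon s}\,B_1)$, where*
$$B_1=\sqrt{\ln(m\epsilon^2/p)/p},\qquad B_2=\ln(m\epsilon/p)/p .$$

### Generalizing to an Arbitrary Subspace

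Both theorems describe a worst case over a class of inputs. The same is true of the subspace bounds of Bourgain, Dirksen and Nelson [BDN], which use both $d$ and $v$ and lose polylogarithmic factors. Applying Theorem 1.2 to a net of $E_1$ replaces $p$ by $p+\Theta(d)$, which is very lossy for large $d$. As an example below shows, $d$ and $v$ do not determine the distortion even up to constants.

### Main Results

Let $\ell_i=\max_{x\in E_1}x_i^2$ be the leverage scores of $E$, numbered so that $\ell_1\ge\ell_2\ge\cdots$. Define
$$L=\sum_{i\ge2}A_{1i}^2\,\ell_i,\qquad N(x)=\sum_{r=1}^m\sum_{i\ne j}A_{ri}^2A_{rj}^2\,\ell_i\,x_j^2 .$$
Thus $L$ is the leverage that lands in one bucket, and $N(x)$ is the leverage that collides with $x$. Neither involves the random signs. Writing $\|\cdot\|_p$ for the $L^p$ norm, set
$$\Phi=\sup_{x\in E_1}\|R(x)\|_p+\|L\|_p+\sup_{x\in E_1}\|N(x)\|_p^{1/2}.$$

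**Theorem 1.3.** *Consider uniform or block sparse JL with $s\le m/2$, and any subspace $E$ of dimension $d\le m$. For every even $p\ge\max(4,\ln m)$,*
$$\|\Delta\|_p=\Theta(\Phi).$$
*Moreover, let $\delta\le m^{-C_0}$ and let $p$ be the least even integer with $p\ge\ln(1/\delta)$. Then*
$$\epsilon(E):=\min\{\epsilon\ge 0:\mathbb P[\Delta>\epsilon]\le\delta\}=\Theta(\Phi).$$
*The constant $C_0$ and all implied constants are universal.*

The theorem tells us when the conclusion of Theorem 1.2 can be upgraded from each vector to all vectors at once.

**Corollary 1.4.** *In the setting of the second part of Theorem 1.3, suppose $\epsilon<1$ and $E\subseteq S_v$ with $v<v(m,\epsilon,\delta,s)$. Then $\epsilon(E)=O(\epsilon)$ if and only if*
$$\|L\|_p=O(\epsilon)\quad\text{and}\quad\sup_{x\in E_1}\|N(x)\|_p=O(\epsilon^2).$$
*Both conditions hold if $m\epsilon^2\ge ed$ and $v^2=O(\epsilon s\ln(m\epsilon^2/d)/p)$.*

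In the intermediate regimes of Theorem 1.2, the last condition is automatic for $d\le\sqrt{pm\epsilon^2}$. So the same thresholds hold for entire subspaces of that dimension. A net gives this only for $d=O(p)$.

Two examples show what Theorem 1.3 detects beyond $v$. Take $s=1$ and $\delta=m^{-C_0}$. We use [FKL] for the first term of $\Phi$ and binomial moments for the others.

- **Equal $v$, different distortion.** Fix a small $\epsilon$, let $d=\epsilon^2m$, and let $m\to\infty$. If all nonzero scores equal $\epsilon$, then $\|L\|_p$ grows like $\ln m/\ln\ln m$, so the distortion is unbounded. If instead $\ell_1=\epsilon$ and all but $\sqrt m$ scores are at most $\epsilon/\ln m$, then $\|L\|_p=O(\epsilon)$. Since $N(x)$ is at most twice the maximum of $m$ copies of $L$, the distortion is $O(\sqrt\epsilon)$.
- **The third term is needed.** Let $m=d^3$, and let $E$ consist of the vectors that are constant on each of $d$ groups of $d$ coordinates. The first two terms are $O(1/d)$. The number of collisions between one group and the others has a Poisson-type tail with constant mean, so the third term is $\Omega(d^{-1}\sqrt{\ln d/\ln\ln d})$.

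Some polynomial restriction on $\delta$ is necessary for this formula. For $s=1$ and $E$ spanned by $e_1+e_2$, we have $\mathbb P[\Delta\neq0]=1/m$, although $\|\Delta\|_{\ln m}=1/e$. We do not characterize $\epsilon(E)$ for $\delta>m^{-C_0}$.

### 1.1 Preliminaries

The rows of $A$ are divided into *zones* of size $m'$. In each zone, each column independently selects a uniformly random set of $s'$ rows. The **uniform** distribution has $(m',s')=(m,s)$, and the **block** distribution has $(m',s')=(m/s,1)$, where $s\mid m$. We set $A_{ri}=\eta_{ri}\sigma_{ri}/\sqrt s$, where $\eta_{ri}$ indicates selection and the $\sigma_{ri}$ are independent signs. Within a column,
$$\mathbb E\prod_{r\in T}\eta_{ri}\le(s/m)^{|T|}.\tag{1}$$

For a matrix, $|\cdot|$ is the operator norm and $|\cdot|_F$ is the Frobenius norm. For a random vector or matrix $M$, let $\|M\|_p=(\mathbb E|M|^p)^{1/p}$. The symbol $\lesssim$ hides a universal constant, and $C$ denotes such a constant.

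Let $U$ be an $n\times d$ matrix whose columns are an orthonormal basis of $E$. Its rows $u_i$ satisfy $|u_i|^2=\ell_i$, and
$$\Delta=|X|,\qquad X=\sum_r\sum_{i\neq j}A_{ri}A_{rj}\,u_iu_j^\top .$$
For $I\subseteq[n]$, let $x_I$, $U_I$ and $X_I$ be the restrictions to indices in $I$, and put $Y_I=AU_I$. For disjoint $I,J$, let $y_r$ and $y_r'$ be the rows of $Y_I$ and $Y_J$, and define
$$Z_r=y_ry_r'^\top,\qquad W_T=\sum_{r\in T}Z_r,\qquad W=W_{[m]}=Y_I^\top Y_J .$$
Multiplying the $Z_r$ by independent signs, which we call *row signs*, preserves their joint law.

We use two standard principles for vector-valued multilinear forms in independent signs.

- **Contraction.** Multiplying the signs by fixed numbers in $[-1,1]$ does not increase the $L^q$ norm, because the norm is even and convex in each multiplier.
- **Sign fixing.** Consider the restrictions of the form to at most $k\le q$ signs, evaluated at arbitrary sign values. Each has norm at most twice the $L^q$ norm of the form. Indeed, these values occur with probability at least $2^{-k}$, and Jensen's inequality removes the other signs.

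By contraction, and by negating the columns in $I$,
$$\|X_I\|_q\le\|\Delta\|_q,\qquad\|W+W^\top\|_q\le\|\Delta\|_q,\qquad\|Y_I\|_{2q}^2\le1+\|\Delta\|_q.\tag{2}$$

### 1.2 Proof Techniques

As in [Jag, FKL], we bound moments and then apply the Markov and Paley-Zygmund inequalities. The difficulty is to move the supremum over $E_1$ outside the expectation while paying only $e^{O(p)}$. Comparisons of this kind have been studied for matrices with independent entries [Seg, LS]. The entries of $X$ are strongly dependent.

The upper bound has three steps. We first reduce to sets of $p$ rows. We then show that part of the matrix determines a short list of test vectors, which can be evaluated on the remaining part. What is left is a square function, which we bound through an auxiliary Markov chain.

Several ingredients come from earlier work. Creation and annihilation operators are applied to sparse JL in [Hei] and to Gaussian series in [BKN+]. Lemma A.2 is a variant of a coupling in [Hei]. Testing one part of a sample against another goes back to Bourgain [Bou], and the sampling in Lemma C.1 follows Maurey's empirical method. We also use the discrepancy theorem of [KLS].

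## 2 Sketch of Bounding the Moments of $\Delta$

We state the key lemmas here and prove them in the Appendix. The first lets us change the order of a moment by a constant factor. It also applies to $R(x)$, by taking $E$ to be a line.

**Lemma 2.1.** *If $q\ge\max(2,\ln m)$, then $\|\Delta\|_{2q}\lesssim\|\Delta\|_q$.*

### 2.1 Bounding $\|W\|_p$

In Lemmas 2.2, 2.3 and 2.5, $p$ is as in Theorem 1.3, $p\le d$, and $I,J\subseteq\{2,\dots,n\}$ are disjoint. Put $\gamma=\sqrt{d/m}\le1$. Since $\mathbb EN(x)\ge(d-1)/m$, we have $\gamma\lesssim\Phi$. Define
$$\Lambda_k=\max_{|T|\le k}|W_T|,\qquad V=\max\Big(\Big|\sum_rZ_rZ_r^\top\Big|,\Big|\sum_rZ_r^\top Z_r\Big|\Big).$$

Any error beyond that of a dense projection is already visible in $p$ rows.

**Lemma 2.2.** $\|W\|_p\lesssim\gamma(1+\|\Delta\|_p)^{1/2}+\|\Lambda_p\|_p$.

The rows in $\Lambda_p$ are chosen after seeing $A$. The next lemma removes this choice.

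**Lemma 2.3.** $\|\Lambda_p\|_p\lesssim\|V\|_p^{1/2}+\Phi$.

### 2.2 Bounding $\|V\|_p$

The matrix Chernoff inequality can lose a logarithmic factor on a particular family of vectors. We use the following estimate in its place.

**Lemma 2.4.** *Let $u_j\in\mathbb R^d$ be finitely many vectors, and let $b_j\ge0$ be independent and finitely valued. For even $p\ge\max(2,\ln d)$,*
$$\Big\|\sum_jb_ju_ju_j^\top\Big\|_p\lesssim\sup_{|\xi|=1}\Big\|\sum_jb_j\langle u_j,\xi\rangle^2\Big\|_p+\Big(\sum_j|u_j|^{2p}\,\mathbb Eb_j^p\Big)^{1/p}.$$

**Lemma 2.5.** $\|V\|_p\lesssim\Phi^2+\Phi\|\Delta\|_p$.

### 2.3 The Matching Lower Bound

**Lemma 2.6.** *For every even $p\ge\max(4,\ln m)$, we have $\Phi\lesssim\|\Delta\|_p$.*

## 3 Proof of the Main Result from the Moment Bounds

*Proof of Theorem 1.3.* Lemma 2.6 is the lower bound on $\|\Delta\|_p$. If $p\ge d$, a $1/4$-net of $E_1$ with at most $9^d$ points gives $\|\Delta\|_p\le18\sup_x\|R(x)\|_p$. So assume $p\le d$.

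We first remove column $1$. Let $I_0=\{2,\dots,n\}$ and $z=Y_{I_0}^\top Ae_1$, so that $X-X_{I_0}=u_1z^\top+zu_1^\top$. The vector $x^\circ=Uu_1/|u_1|\in E_1$ has $(x_1^\circ)^2=\ell_1$. Apply Lemma A.3 with $\zeta=Ae_1$. By symmetry, the conditional laws involved do not depend on $\zeta$. Together with Lemma A.1, this gives
$$\ell_1\|z\|_{2p}^2\lesssim\|N(x^\circ)\|_p+\sup_{x\in E_1}\|\langle Ax^\circ_{\{1\}},Ax_{I_0}\rangle\|_p^2\lesssim\Phi^2 .$$

Next, $X_{I_0}$ is four times the average of $W$ over all ordered partitions $(I,J)$ of $I_0$. Lemmas 2.2, 2.3 and 2.5, with $\gamma^2\le\gamma\lesssim\Phi$, give
$$\|\Delta\|_p\lesssim\Phi+\sqrt{\Phi\|\Delta\|_p}.$$
Hence $\|\Delta\|_p\lesssim\Phi$.

For the second part, Markov's inequality gives $\epsilon(E)\le e\|\Delta\|_p$. For the converse, assume $\Delta\not\equiv0$. The Paley-Zygmund inequality for $\Delta^q$ and Lemma 2.1 give a universal $C_1\ge1$ such that
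$$\mathbb P\big[\Delta>\|\Delta\|_q/2\big]>e^{-C_1q}\qquad\text{for all }q\ge\max(2,\ln m).$$
Take $q=\ln(1/\delta)/C_1$, which is allowed when $C_0$ is large. Then $\epsilon(E)\ge\|\Delta\|_q/2\gtrsim\|\Delta\|_p$, by a bounded number of applications of Lemma 2.1. ∎

*Proof of Corollary 1.4.* Applying Theorem 1.3 to each line in $E$ gives $\sup_x\|R(x)\|_p\lesssim\epsilon$. Applying it to $E$ then gives the equivalence.

For the last claim, put $h=\ln(m\epsilon^2/d)$. Suppose $G=\sum c_{ri}\eta_{ri}$ has $0\le c_{ri}\le th/p$ and $\mathbb EG\le te^{-h}$. By (1) and $e^y-1\le ye^y$, we have $\mathbb Ee^{pG/t}\le e^p$, so $\|G\|_p\lesssim t$.

This applies with $t=C\epsilon$ to each bucket load $\sum_iA_{ri}^2\ell_i$. Hence $L$ and the largest load have $p$-norm $O(\epsilon)$.

Now fix a partition $(I,J)$ of $[n]$ and condition on the columns in $I$. Let $\rho$ be their largest load. The same estimate, with $t=C\epsilon\max(\rho,\epsilon)$, applies to the part of $N(x)$ with $i\in I$ and $j\in J$. Averaging over partitions gives $\|N(x)\|_p\lesssim\epsilon^2$. ∎

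## Appendix A Regularity and Auxiliary Bounds

*Proof of Lemma 2.1.* Let $\theta=1/8$ and $\mathcal Tf=\theta f+(1-\theta)\mathbb Ef$. We claim that $\|\mathcal Tf\|_{2q}\le\|f\|_q$ on any finite probability space whose atoms have mass at least $e^{-q}$.

We may assume $f\ge0$ and $\mathbb Ef=1$. Note that $\max f\le e\|f\|_q$. If $\|f\|_q\ge2$, then $\mathcal Tf\le\|f\|_q$ pointwise. Otherwise $g=f-1\in[-1,5]$. On this interval $1+\theta g$ lies between $1$ and $(1+g)^{1/3}$, so $(1+\theta g)^{2q-1}$ lies between $1$ and $(1+g)^{q-1}$. Integrating from $0$ gives
$$(1+\theta g)^{2q}-2q\theta g\le(1+g)^q-qg.$$
Taking expectations proves the claim. It extends to product spaces by Minkowski's inequality, and to vector-valued $f$ by positivity.

In each zone of each column, generate the support by Floyd's algorithm. For $h=m'-s'+1,\dots,m'$, draw $t_h$ uniformly from $[h]$; insert $t_h$ if it is new, and insert $h$ otherwise. Apply $\mathcal T$ to all the $t_h$ and all the signs.

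A row $r\le m'-s'$ of a zone is selected exactly when some $t_h=r$, so $\mathcal T\eta_{ri}\ge\theta\eta_{ri}$ for these rows. Let $X'$ be their contribution to $X$. Distinct columns are independent, so $\mathcal TX$ is obtained by replacing $A_{ri}$ with $\theta\sigma_{ri}\mathcal T\eta_{ri}/\sqrt s$. Contraction gives
$$\theta^4\|X'\|_{2q}\le\|\mathcal TX\|_{2q}\le\|X\|_q.$$
Since $s'\le m'/2$, symmetry and contraction give $\|X-X'\|_{2q}\le\|X'\|_{2q}$. ∎

**Lemma A.1.** *For $x,x'\in E_1$ and disjoint $I,J\subseteq[n]$, we have $\|\langle Ax_I,Ax'_J\rangle\|_{2p}\lesssim\Phi$.*

*Proof.* For each $i$, at least two of the three vectors $z\in\{x,x',x+x'\}$ satisfy $|z_i|\ge\max(|x_i|,|x_i'|)/2$. Divide the indices into three classes according to such a pair. This splits the form into nine pieces, indexed by sets $I'\subseteq I$ and $J'\subseteq J$. For each piece, one $z$ works on both sets. By contraction, the piece has norm at most
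$$4\|\langle Az_{I'},Az_{J'}\rangle\|_{2p}\le2\|R(z)\|_{2p}.$$
Now apply Lemma 2.1. ∎

Fix a partition of the rows into two *halves*, each containing at most two thirds of every zone.

**Lemma A.2.** *Let $Q$ be a set of matrix positions within one half. Let $A'$ be $A$ with these positions set to zero. Conditionally on the entries in $Q$:*

1. *The support of $A'$ satisfies (1) with $3s/m$ in place of $s/m$.*
2. *$A'$ can be coupled, independently across columns, with a fresh copy $\tilde A$ of $A$ so that $\mathbb E[\tilde A\mid A']=A'/3$.*

*Proof.* Fix a zone and a column, and let $F$ be its positions outside $Q$. Then $|F|\ge m'/3$, and $A'$ occupies a uniformly random $j$-subset of $F$ for some $j\le s'$. This gives the first claim.

The matrix $\tilde A$ occupies $H\le s'$ positions of $F$, where $\mathbb EH\ge s'/3$. Use the first $j$ and the first $H$ positions of a common random ordering of $F$, with common signs. For $j\ge1$, the conditional mean of $\tilde A$ in this zone and column is $cA'$, where
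$$c=\mathbb E\min(H,j)/j\ge\mathbb EH/s'\ge1/3.$$
Mixing with the independent coupling makes $c=1/3$. For $j=0$, use the independent coupling. ∎

**Lemma A.3.** *For fixed $\zeta\in\mathbb R^m$ and $I\subseteq[n]$,*
$$\|Y_I^\top\zeta\|_{2p}^2\lesssim\Big\|\sum_r\sum_{i\in I}\zeta_r^2A_{ri}^2\ell_i\Big\|_p+w^2,\qquad w=\sup_{x\in E_1}\|\langle\zeta,Ax_I\rangle\|_p .$$

*Proof.* By the triangle inequality and contraction, assume that $\zeta$ is supported on one half. Write $z=Y_I^\top\zeta=\sum_{r,i}\zeta_rA_{ri}u_i$. Split this sum as $z_Q+z_{Q^c}$, where $Q$ is a uniformly random set of positions in that half. Then
$$|z|^2=\sum_{r,i}\zeta_r^2A_{ri}^2\ell_i+4\,\mathbb E_Q\langle z_Q,z_{Q^c}\rangle.$$
Condition on the entries in $Q$. Lemma A.2, Jensen's inequality and contraction give
$$\|\langle z_Q,z_{Q^c}\rangle\|_p\le3w\|z_Q\|_p\le3w\|z\|_{2p}.$$
Solving the resulting quadratic inequality finishes the proof. ∎

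Call $x$ *flat* if $|x|\le1$ and $\|x\|_\infty\le1/m$.

**Lemma A.4.** *Let $\mathcal K$ be a subset of the Euclidean unit ball. Let $[\cdot]$ be a random seminorm that is invariant under permutations and sign changes of coordinates. For $q\ge\max(1,\ln m)$,*
$$\Big\|\sup_{x\in \mathcal K}[x]\Big\|_q\lesssim\sup_{x\in\mathcal K}\big\|[x]\big\|_q+\Big\|\sup_{x\text{ flat}}[x]\Big\|_q .$$

*Proof.* For $0\le h\le\lceil\log_2m\rceil$, record the binary length of $\#\{i:|x_i|\ge2^{-h}\}$, giving zero the length $0$. These lengths are nondecreasing and $O(\log m)$, so there are $m^{O(1)}$ possible records. Choose one representative in $\mathcal K$ for each record that occurs.

Let $x'$ represent $x$. Outside a flat remainder, the $k$th largest magnitude in $x$ is at most twice the $\lceil k/2\rceil$th largest in $x'$. Separating even and odd $k$ gives $[x]\le4[x']+\sup_{\text{flat}}[\cdot]$. The maximum over representatives costs a factor $m^{O(1/q)}\lesssim1$. ∎

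## Appendix B Proof of Lemma 2.2

Let $a_\alpha$ be independent random variables, and let $M_\alpha=M_\alpha(a_\alpha)$ be mean-zero matrices. Put
$$\varsigma^2=\max\Big(\Big|\sum_\alpha\mathbb EM_\alpha^\top M_\alpha\Big|,\Big|\sum_\alpha\mathbb EM_\alpha M_\alpha^\top\Big|\Big),\qquad\nu^2=\sup_{|F|_F\le1}\sum_\alpha\mathbb E\langle F,M_\alpha\rangle^2 .$$
A function has *degree at most $k$* if it is a sum of functions of at most $k$ variables each.

Realize $a_\alpha$ as $a_\alpha^{\varepsilon_\alpha}$, where $a_\alpha^\pm$ are independent copies and $\varepsilon_\alpha$ is an independent sign. Given the copies, let $\hat f(S)$ be the Walsh coefficients of $f$ as a function of $\varepsilon$. A bar denotes the average over the two copies.

**Lemma B.1.** *If $f$ and $g$ are vector-valued of degree at most $k$, then*
$$\Big|\mathbb E\Big\langle g,\sum_\alpha M_\alpha f\Big\rangle-4\,\mathbb E\sum_{|S|\le k}\Big\langle\hat g(S),\sum_{\alpha\in S}\bar M_\alpha\hat f(S)\Big\rangle\Big|\le2\sqrt{\varsigma^2+2k\nu^2}\,\|f\|_2\|g\|_2 .$$

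*Proof.* Let $\mathbb E_\alpha$ average over $a_\alpha$, and let $D_\alpha=1-\mathbb E_\alpha$. Since $\mathbb EM_\alpha=0$,
$$\mathbb E\langle g,M_\alpha f\rangle=\mathbb E\langle D_\alpha g,M_\alpha D_\alpha f\rangle+\mathbb E\langle g,M_\alpha\mathbb E_\alpha f\rangle+\mathbb E\langle M_\alpha^\top\mathbb E_\alpha g,f\rangle .$$

Let superscripts $\pm$ indicate that $a_\alpha^\pm$ is substituted for $a_\alpha$. The first term equals $\mathbb E\langle g^+-g^-,\bar M_\alpha(f^+-f^-)\rangle$. Indeed, once all three factors are centered, only the products with three equal superscripts have nonzero mean. By Parseval's identity, these terms add up to the Walsh sum in the statement.

By symmetry between the other two terms, it remains to show
$$\Big\|\sum_\alpha M_\alpha\mathbb E_\alpha f\Big\|_2^2\le(\varsigma^2+2k\nu^2)\|f\|_2^2 .$$
Expand the square. The diagonal terms add up to at most $\varsigma^2\|f\|_2^2$, by Jensen's inequality. With $\phi^\alpha_{abc}=\mathbb E_\alpha[M_\alpha(a,b)D_\alpha f_c]$, the term indexed by $\alpha\neq\beta$ equals $\sum_{a,b,c}\mathbb E\,\phi^\alpha_{abc}\phi^\beta_{acb}$. Write $\sum_{\alpha\ne\beta}=\sum_{\alpha,\beta}-\sum_{\alpha=\beta}$. By Cauchy-Schwarz, the total is at most
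$$\sum_{a,b,c}\Big(\Big\|\sum_\alpha\phi^\alpha_{abc}\Big\|_2^2+\sum_\alpha\|\phi^\alpha_{abc}\|_2^2\Big)\le2\nu^2\sum_\alpha\|D_\alpha f\|_2^2\le2k\nu^2\|f\|_2^2 .$$
The first inequality uses $|\sum_\alpha\mathbb E_\alpha[M_\alpha\psi_\alpha]|_F^2\le\nu^2\sum_\alpha\mathbb E_\alpha\psi_\alpha^2$, which is dual to the definition of $\nu$. The second follows from the Hoeffding decomposition of $f$. ∎

*Proof of Lemma 2.2.* We write each column as a sum of $s$ independent *balls*. Divide the rows into $s$ groups. In the block model, use the zones. In the uniform model, use a uniformly random balanced partition, chosen independently for each column, and condition on these partitions. A ball $a_\alpha$ is $\pm e_r/\sqrt s$, with $r$ uniform in its group. Write $u_\alpha=u_i$ for a ball of column $i$, and $Y_S=\sum_{\alpha\in S}a_\alpha u_\alpha^\top$ for a set $S$ of balls.

The balls of one column satisfy $\sum\mathbb Ea_\alpha a_\alpha^\top\preceq(2/m)\mathrm{Id}$. So for a fixed $d\times m$ matrix $B$, the matrices $Ba_\alpha u_\alpha^\top$ have
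$$\varsigma^2\le2|B|^2d/m,\qquad\nu^2\le2|B|^2/m .$$
For $k=p/2\le d$, the error coefficient in Lemma B.1 is therefore $O(\gamma|B|)$.

Let $f=W^\top WW^\top\cdots$ have $k-1$ factors, and let $g=Wf$. Both have degree at most $k$ in the balls of $I$, and also in the balls of $J$. Put
$$\tau^p=\mathbb E\operatorname{tr}(W^\top W)^k=\mathbb E\langle g,Wf\rangle.$$
Apply Lemma B.1 columnwise to the balls of $J$, with $B=Y_I^\top$. Then condition on both copies of those balls. For each $S$, apply the transposed form to the balls of $I$, with $B=\bar Y_S^\top$ and the functions $\hat f(S),\hat g(S)$.

By Cauchy-Schwarz and Parseval, $\tau^p$ is at most a constant times a sum of three terms of the form
$$\mathbb E\Big[\Gamma\;\mathbb E[|f|_F^2\mid\mathcal F]^{1/2}\;\mathbb E[|g|_F^2\mid\mathcal F]^{1/2}\Big],$$
each with its own $\sigma$-algebra $\mathcal F$. The three values of $\Gamma$ are
$$\gamma|Y_I|,\qquad\gamma\max_S|\bar Y_S|,\qquad\max_{S',S}|\bar Y_{S'}^\top\bar Y_S| ,$$
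where $S'$ and $S$ range over sets of at most $k$ balls of $I$ and of $J$.

We have $\mathbb E|g|_F^2=\tau^p$ and $|f|_F\le d^{1/p}|g|_F^{(k-1)/k}$. Apply Hölder's inequality with exponents $p$, $2k/(k-1)$ and $2$, and then conditional Jensen. Each term is at most $d^{1/p}\|\Gamma\|_p\tau^{p-1}$. Hence $\|W\|_p\le\tau\lesssim\sum\|\Gamma\|_p$.

The triangle inequality removes the bars. Condition on the positions of the balls. Sign fixing gives $\|\max_S|Y_S|\|_p\le2\|Y_J\|_p$. For the third term, choose $S'$, $S$ and sign values that maximize $|Y_{S'}^\top Y_S|$, and let $T$ be the set of rows occupied by $S$. Sign fixing for $W_T$ bounds this term by $2\|\Lambda_p\|_p$. Now use (2). ∎

## Appendix C Proof of Lemma 2.3

Put $K=\lceil C\ln(ed/p)\rceil\ge3$ for a large universal $C$.

**Lemma C.1.** *Let $(Z_r)$ be at most $m$ deterministic $d\times d$ matrices, with $W_T$ and $V$ defined as above. Let $1\le k\le p$. There is a list $\mathcal L$ of at most $e^{C(p+k\ln K)}$ pairs of vectors in the unit ball such that, whenever $|T|\le k$,*
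$$|W_T|\le6\sqrt V+8\max_{(a,b)\in\mathcal L}|a^\top W_Tb| .$$

*Proof.* Assume $V>0$. Let $M_r=\begin{pmatrix}0&Z_r\\Z_r^\top&0\end{pmatrix}$ and $M=\sum_{r\in T}M_r$, so that $\sum_r M_r^2\preceq V\,\mathrm{Id}$.

Divide the $2d$ coordinates into $O(d/p)$ groups of size at most $p$, and take a $1/2$-net of the unit sphere of each group. This gives $e^{O(p)}$ starting vectors. Every unit vector has inner product $\gtrsim\sqrt{p/d}$ with one of them.

*A sampled power iteration.* From a starting vector $\xi_0$ and $S_0=\emptyset$, run $K$ rounds. In round $j$, put
$$\pi_r=\min\Big(1,\frac{k|M_r\xi_j|^2}{V|\xi_j|^2}\Big),\qquad G_j=\{r:\omega_{rj}<\pi_r\}.$$
Here the $\omega_{rj}$ are independent and uniform in $[0,1]$, and $\pi_r=0$ if $\xi_j=0$. Set $S_{j+1}=S_j\cup(T\cap G_j)$ and
$$\xi_{j+1}=\sum_{r\in S_j}M_r\xi_j+\sum_{r\in S_{j+1}\setminus S_j}M_r\xi_j/\pi_r .$$
Given the past, $\xi_{j+1}$ has mean $M\xi_j$ and variance at most $V|\xi_j|^2$.

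*Success probability.* Suppose $|W_T|>6\sqrt V$. Rescale so that $|M|=1$ and $V<1/36$. The spectrum of $M$ is symmetric, so there is a unit vector $z$ with $Mz=z$. Choose $\xi_0$ with $\langle z,\xi_0\rangle\gtrsim\sqrt{p/d}$.

Let $\tau$ be the first $j$ with $|M\xi_j|>|\xi_j|/2$. By induction, $\mathbb E|\xi_j|^2\mathbf 1_{\tau\ge j}\le3^{-j}$. Since $\langle z,\xi_j\rangle$ is a martingale, optional stopping and Cauchy-Schwarz give
$$\langle z,\xi_0\rangle\le\sqrt{\tfrac32\,\mathbb P[\tau<K]}+3^{-K/2}.$$
Thus $\mathbb P[\tau<K]\gtrsim p/d\ge e^{-p}$.

By Chebyshev's inequality, with conditional probability at least $1/2$ we also have $|\xi_{\tau+1}-M\xi_\tau|\le|\xi_\tau|/4$. In that case
$$\langle\xi_{\tau+1},M\xi_\tau\rangle\ge|\xi_{\tau+1}||\xi_\tau|/4.$$
Normalize both vectors and split each into its two $d$-dimensional parts. One of the two resulting pairs satisfies $a^\top W_Tb\ge|W_T|/8$.

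*Counting runs.* Since $\sum_r\pi_r\le k$, we have $\mathbb E\exp(\sum_j|G_j|)\le e^{2kK}$. So the success probability remains $\gtrsim e^{-p}$ if we also require $\sum_j|G_j|\le H$, where $H=2kK+Cp$.

Given $\omega$ and $\xi_0$, a run is determined by the answers to the questions "is $r\in T\setminus S_j$?" for $r\in G_j$. At most $k$ answers are positive. Hence, over all $T$, at most $(eH/k)^k\le e^{O(p+k\ln K)}$ runs meet the requirement.

List the pairs from all rounds of these runs, for all $\xi_0$ and for $e^{Cp}$ independent draws of $\omega$. There are at most $(m+1)^k\le e^{2p^2}$ sets $T$, so with positive probability the list serves all of them. ∎

We use the following case of the theorem of Kyng, Luh and Song [KLS]. For any finite family of vectors $w_r$, there are signs $\varepsilon_r$ with
$$\Big|\sum\varepsilon_rw_rw_r^\top\Big|\le4\Big|\sum(w_rw_r^\top)^2\Big|^{1/2}.$$
For $Z_r\ne0$, take $w_r=\sqrt{|y_r||y_r'|}\,(y_r/|y_r|,\,y_r'/|y_r'|)$. Then $Z_r$ is an off-diagonal block of $w_rw_r^\top$, and $|\sum(w_rw_r^\top)^2|\le4V$. So every $T$ has a partition into $T_1,T_2$ with
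$$|W_{T_1}-W_{T_2}|\le8\sqrt V.\tag{3}$$

*Proof of Lemma 2.3.* Fix one half of the rows, and let $Q$ be a uniformly random subset of it. Let $\mathcal L_k$ be the list of Lemma C.1 for $(Z_r)_{r\in Q}$. For a pair $(a,b)$, let $z_1\ge z_2\ge\cdots$ be the numbers $|a^\top Z_rb|$ for $r\notin Q$, padded with zeros. Put
$$F_k=\max_{\mathcal L_k}\,(z_1+\dots+z_k).$$

Given $A$, let $T$ maximize $|W_T|$ among sets of at most $k$ rows in this half, and split it as in (3). With probability at least $2^{-k}$, we have $Q\cap T=T_1$. On this event, Lemma C.1 and (3) give $|W_T|\lesssim\sqrt V+F_k$. Adding the two halves, for $q\ge k$ we obtain
$$\|\Lambda_k\|_q\lesssim\|\sqrt V\|_q+\max_{\text{halves}}\|F_k\|_q.\tag{4}$$
We apply this at two scales.

*The small scale.* Let $\kappa=\lceil p/\ln K\rceil\le p$, so that $|\mathcal L_\kappa|\le e^{O(p)}$. Condition on $Q$ and its rows, which fixes the list. For each pair, sign fixing for the row signs, Lemma A.2 and Lemma A.1 give
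$$\|z_1+\dots+z_\kappa\|_{2p}\lesssim\|a^\top\tilde Wb\|_{2p}\lesssim\Phi,$$
where $\tilde W$ is built from the fresh copy $\tilde A$. The maximum over the list costs a constant factor. By (4),
$$\|\Lambda_\kappa\|_{2p}\lesssim\|V\|_p^{1/2}+\Phi.\tag{5}$$

*The full scale.* The list $\mathcal L_p$ has at most $K^{Cp}$ pairs. By Lemma A.2, for any set $T$ of $\kappa$ rows outside $Q$, the conditional mean of $\prod_{r\in T}(a^\top Z_rb)^2$ is at most $(9/m^2)^\kappa$. Let $\mathcal B$ be the event that $pz_\kappa>\beta\gamma$ for some pair in $\mathcal L_p$. Markov's inequality and a union bound give
$$\mathbb P[\mathcal B]\le K^{Cp}\Big(\frac{9ep^2}{\kappa\beta^2d}\Big)^\kappa\le K^{Cp}\Big(\frac{9e\ln K}{\beta^2\,d/p}\Big)^\kappa .$$
The ratio $d/p$ is exponential in $K$. So for a large universal $\beta$, the last fraction is at most $\exp(-(C+2)\ln^2K)$ for every value of $d/p\ge1$. Hence $\mathbb P[\mathcal B]\le K^{-2p}$.

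Separating positive and negative terms shows that $z_1+\dots+z_\kappa\le2\Lambda_\kappa$ for every pair. In particular, $pz_\kappa\le2\Lambda_\kappa\ln K$. Therefore
$$F_p\le2\Lambda_\kappa+\beta\gamma+2\Lambda_\kappa\ln K\cdot\mathbf 1_{\mathcal B}.$$
By Cauchy-Schwarz, $\|F_p\|_p\lesssim\|\Lambda_\kappa\|_{2p}+\gamma$. Combine this with (4) and (5). ∎

## Appendix D Proofs of Lemmas 2.4 and 2.5

*Proof of Lemma 2.4.*

*Step 1: Bernoulli weights.* Round each positive value of $b_j$ down to a power of two. For each value $2^l$ of $b_j$, take an independent Bernoulli variable $\chi_{jl}$ with mean $\mathbb P[b_j=2^l\mid b_j\le2^l]$. Then $\max_l2^l\chi_{jl}$ has the law of $b_j$, and it is within a factor $2$ of $\sum_l2^l\chi_{jl}$.

So it suffices to treat $M=\sum_\alpha\chi_\alpha w_\alpha w_\alpha^\top$, where the $\chi_\alpha$ are independent Bernoulli variables with means $\mu_\alpha>0$. Write $c_\alpha(\xi)=\langle w_\alpha,\xi\rangle^2$. After scaling, we must deduce $\|M\|_p\lesssim1$ from
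$$\Big\|\sum\chi_\alpha c_\alpha(\xi)\Big\|_p\le1\ \text{ for all }|\xi|\le1,\qquad\sum\mu_\alpha(2|w_\alpha|^2)^p\le1.\tag{6}$$
The terms with $|w_\alpha|>1$ satisfy
$$\mathbb E\Big(1+\sum\chi_\alpha|w_\alpha|^2\Big)^p\le\prod\big(1+\mu_\alpha(2|w_\alpha|^2)^p\big)\le e.$$
We discard them and assume $|w_\alpha|\le1$.

*Step 2: Consequences of (6).* First, $\sum\mu_\alpha w_\alpha w_\alpha^\top\preceq\mathrm{Id}$. Define
$$h(T)=\Big|\sum_{\alpha\in T}w_\alpha w_\alpha^\top\Big|,\qquad\operatorname{cost}(T)=\sum_{\alpha\in T}\ln(1/\mu_\alpha).$$
A set of cost at most $2p$ is entirely selected with probability at least $e^{-2p}$, so it has $h\le e^2$. Treat elements of cost above $p$ singly and group the others greedily. This gives
$$h(T)\lesssim1+\operatorname{cost}(T)/p.\tag{7}$$

For a small universal $\theta\le1/8$ and $|\xi|\le1$, let
$$B(\xi)=\{\alpha:\ln(1/\mu_\alpha)\le\theta pc_\alpha(\xi)\}.$$
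Then $\operatorname{cost}(B(\xi))\le\theta p\,h(B(\xi))$, so (7) implies $h(B(\xi))\lesssim1$.

The sum $G=\sum\chi_\alpha c_\alpha(\xi)$ has summands in $[0,1]$ and satisfies $\mathbb P[G>3]\le e^{-p}$. Restarting the sum whenever it exceeds $3$ gives $\mathbb P[G>4j]\le e^{-jp}$. Hence $\mathbb Ee^{\theta pG}\le e^p$. Take logarithms, and use $\ln(1+y)\ge y/2$ on $[0,1]$, to obtain
$$\sum_{\alpha\notin B(\xi)}\mu_\alpha\big(e^{\theta pc_\alpha(\xi)}-1\big)\le2p.$$

For $\xi,z$ in the unit ball, define
$$\psi_\alpha(\xi,z)=\begin{cases}\ln(1/\mu_\alpha)&\text{if }\alpha\in B(\xi)\cup B(z),\\ \theta pc_\alpha(z)/2&\text{otherwise.}\end{cases}$$
Then
$$\sum_\alpha\mu_\alpha c_\alpha(\xi)\,e^{\psi_\alpha(\xi,z)}\lesssim1.\tag{8}$$
Indeed, the first case contributes at most $h(B(\xi))+h(B(z))$. The second contributes at most $4/\theta$, because $ae^{b/2}\le(e^a-1)+(e^b-1)$ for $a,b\ge0$.

*Step 3: A Markov chain.* Represent $\chi_\alpha$ by the projection of $\mathbb R^2$ onto $(\sqrt{\mu_\alpha},\sqrt{1-\mu_\alpha})$. The tensor product of these spaces has a basis indexed by sets $S$. In the state $S=\emptyset$, the commuting projections have the joint law of the $\chi_\alpha$. Thus $M$ becomes an operator $\mathcal M$ on families $f(S)\in\mathbb R^d$:
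$$(\mathcal Mf)(S)=P_Sf(S)+\sum_\alpha\sqrt{\mu_\alpha(1-\mu_\alpha)}\;w_\alpha\langle w_\alpha,f(S\triangle\{\alpha\})\rangle,$$
where $P_S=\sum_{\alpha\notin S}\mu_\alpha w_\alpha w_\alpha^\top+\sum_{\alpha\in S}(1-\mu_\alpha)w_\alpha w_\alpha^\top$. Consequently,
$$\tfrac13|(\mathcal Mf)(S)|^2\le(1+h(S))^2|f(S)|^2+h(S)\sum_{\alpha\in S}\mu_\alpha c_\alpha(f(S\setminus\alpha))+\sum_{\alpha\notin S}c_\alpha(f(S\cup\alpha)).\tag{9}$$

Let $q=p/2$. Let $f_0$ equal a unit vector $a$ at $\emptyset$ and vanish elsewhere, and put $f_t=\mathcal M^tf_0$. Define a time-inhomogeneous Markov chain started at $\emptyset$. At step $t$, in state $S$, let $\xi_t=f_{t-1}(S)/|f_{t-1}(S)|$, or $\xi_t=0$ if $f_{t-1}(S)=0$. The chain makes one of these moves:

- It adds $\alpha\notin S$ with probability $\mu_\alpha c_\alpha(\xi_t)/3$.
- It deletes $\alpha\in S$ with probability $c_\alpha(\xi_t)/(3+3h(S))$.
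- It stays with the remaining probability, which is at least $1/3$.

Let $T$ be the set of elements ever added during $q$ steps. Iterating (9) gives
$$\mathbb E|M^qa|^2=\sum_S|f_q(S)|^2\le9^q\,\mathbb E(1+h(T))^p.\tag{10}$$

*Step 4: A net in adapted coordinates.* Let $\alpha_t$ be the element added at step $t$, if there is one. Apply Gram-Schmidt to the $w_{\alpha_t}$ in order to obtain $g_1,\dots,g_q$, with $g_t=0$ when no new direction appears.

Fix a $1/2$-net of the unit sphere of $\mathbb R^q$ with at most $5^q$ points. For $\lambda$ in the net, the vector $z_t=\sum_{j<t}\lambda_jg_j$ is determined before step $t$. Put
$$\Psi_\lambda=\sum_t\psi_{\alpha_t}(\xi_t,z_t),$$
where the sum is over steps that add an element. By (8), $\mathbb Ee^{\Psi_\lambda}\le C^q$. Hence $\|\max_\lambda\Psi_\lambda\|_p\lesssim p$.

For some $\lambda$ in the net, $h(T)\le4\sum_{\alpha\in T}c_\alpha(z_{q+1})$. Since $w_{\alpha_t}$ is orthogonal to $g_j$ for $j>t$,
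$$c_{\alpha_t}(z_{q+1})\le2c_{\alpha_t}(z_t)+2\lambda_t^2 .$$
Use this for the steps in the second case of $\psi$, and use (7) for the set of elements added in the first case. We get $h(T)\lesssim1+\max_\lambda\Psi_\lambda/p$.

Summing (10) over an orthonormal basis of vectors $a$ now gives $\mathbb E\operatorname{tr}M^p\le dC^p$. ∎

*Proof of Lemma 2.5.* By symmetry between $I$ and $J$, it suffices to bound
$$\sum_rZ_r^\top Z_r=\sum_{j\in J}b_ju_ju_j^\top+\sum_r|y_r|^2\sum_{j\neq l\in J}A_{rj}A_{rl}u_ju_l^\top,\qquad b_j=\sum_r|y_r|^2A_{rj}^2 .$$
Write $\|\cdot\|_{p\mid I}$ for the $L^p$ norm conditional on the columns in $I$.

*The off-diagonal sum.* Since $x_i^2\le\ell_i$ for $x\in E_1$, expanding the square and using contraction gives
$$\|(Ax_I)_r^2\|_p\le\|L\|_p+\|R(x)\|_p.$$
Lemma A.3 with $\zeta=e_r$ then gives $\|y_r\|_{2p}^2\lesssim\Phi$. Since $m\le e^p$, the maximum $\rho=\max_r|y_r|^2$ has $\|\rho\|_p\lesssim\Phi$. By contraction, the off-diagonal sum has conditional norm at most $\rho\|\Delta\|_p$. Its $p$-norm is therefore $O(\Phi\|\Delta\|_p)$.

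*The diagonal sum.* Given the columns in $I$, the $b_j$ are i.i.d. with mean $\bar b=|Y_I|_F^2/m$, and $b_j\le m\bar b$. By (2),
$$\|\bar b\|_p\le\gamma^2(1+\|\Delta\|_p)\lesssim\Phi^2+\Phi\|\Delta\|_p.$$
Put
$$t=\sup_{x\in E_1}\Big\|\sum_{j\in J}b_jx_j^2\Big\|_{p\mid I}.$$
We have $\ell_j\|b_j\|_{p\mid I}\le t$ for each $j$, so $\sum_j(\ell_j\|b_j\|_{p\mid I})^p\le t^{p-1}dm\bar b$. By Lemma 2.4, the diagonal sum has conditional norm $O(t+\bar b)$.

Apply Lemma A.4 with $q=2p$ to the seminorm $\|\sum_Jb_jx_j^2\|_{p\mid I}^{1/2}$ on $\mathbb R^J$. On flat vectors, Bernstein's inequality bounds its square by $O(\bar b+p\bar b/m)=O(\bar b)$. So it remains to show, for each fixed $x\in E_1$, that
$$\Big\|\sum_r\zeta_r^2|y_r|^2\Big\|_p\lesssim\Phi^2,\qquad\text{where }\zeta_r=\Big(\sum_{j\in J}A_{rj}^2x_j^2\Big)^{1/2}.$$

The sum is the average of $|Y_I^\top\zeta|^2$ over row signs. Condition on the columns in $J$, apply Lemma A.3, and integrate. The left side is at most a constant times
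$$\|N(x)\|_p+\Big\|\sup_{x'\in E_1}\|\langle\zeta,Ax'_I\rangle\|_{p\mid J}\Big\|_{2p}^2 .$$

Apply Lemma A.4 once more, now on $\mathbb R^I$. Since $|\zeta|\le1$, Bernstein's inequality bounds the seminorm of a flat vector by $O(\sqrt{p/m}+p/m)=O(\gamma)$. For fixed $x'$, Khintchine's inequality gives $\zeta_r\lesssim\mathbb E_\sigma|(Ax_J)_r|$. Contraction in the row signs, Jensen's inequality and Lemma A.1 then give
$$\|\langle\zeta,Ax'_I\rangle\|_{2p}\lesssim\|\langle Ax_J,Ax'_I\rangle\|_{2p}\lesssim\Phi .\qquad∎$$

## Appendix E Proof of Lemma 2.6

The first term of $\Phi$ is at most $\|\Delta\|_p$ by definition. For the other two, we use the inequality $|ab^\top+ba^\top|\ge|a||b|$.

*The term $L$.* Condition on the supports. Split the columns $i\ge2$ that meet row $1$ greedily into sets $I$ and $J$, each carrying at least $(L-\ell_2/s)/2$ of the sum $L$. The argument for (2) applies conditionally, so
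$$\mathbb E_\sigma\Delta^2\ge\mathbb E_\sigma|Z_1+Z_1^\top|^2\ge\mathbb E_\sigma|y_1|^2\,\mathbb E_\sigma|y_1'|^2\ge\tfrac14(L-\ell_2/s)_+^2 .$$
Keeping only the entries $A_{11}$ and $A_{12}$ gives
$$\|\Delta\|_p\ge(s/m)^{2/p}\ell_2/s\ge e^{-2}\ell_2/s.$$
Together these give $\|L\|_p\lesssim\|\Delta\|_p$.

*The term $N$.* Write $x=U\xi$. For a partition $(I,J)$ of $[n]$, put $\omega_r=|Z_r\xi|^2$. Then $N(x)$ is four times the average of $\sum_r\omega_r$ over signs and partitions. So it suffices to bound $\|\sum_r\omega_r\|_p$ for each partition.

Let $H$ be the sum of the $p$ largest $\omega_r$. Then
$$\Big(\sum_r\omega_r-H\Big)^p\le\sum_{r_1,\dots,r_p\text{ distinct}}\omega_{r_1}\cdots\omega_{r_p}.$$
Integrate the signs and apply (1) to get $\|\sum_r\omega_r-H\|_p\le\sum_r\mathbb E\omega_r\le\mathbb EN(x)$. Also,
$$d\,\mathbb E\Delta^2\ge\mathbb E|X|_F^2\ge\frac1m\sum_{i\neq j}\ell_i\ell_j .$$
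For $d=1$, the right side equals $\mathbb EN(x)$. For $d\ge2$, it is at least $d^2/(2m)$, while $\mathbb EN(x)\le d/m$. In both cases $\mathbb EN(x)\le2\|\Delta\|_p^2$.

Finally, let $M_r=Z_r+Z_r^\top$. Let $\Gamma$ be the largest norm of a signed sum of at most $p$ of the $M_r$. Expanding $|M_r\xi|^2$ shows that
$$\omega_r\le|M_r\xi|^2+|M_r|\,|\xi^\top M_r\xi|.$$
Summing over any set of at most $p$ rows gives $H\le2\Gamma^2$. Sign fixing for the row signs, (2) and Lemma 2.1 give $\|\Gamma\|_{2p}\lesssim\|\Delta\|_p$. Hence $\|N(x)\|_p\lesssim\|\Delta\|_p^2$. ∎

## References

[BDN] J. Bourgain, S. Dirksen, J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. *GAFA*, 2015.

[BKN+] A. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

[Bou] J. Bourgain. Random points in isotropic convex sets. *Convex Geometric Analysis*, 1999.

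[CDD] S. Chenakkod, M. Dereziński, X. Dong. Optimal oblivious subspace embeddings with near-optimal sparsity. *ICALP*, 2025.

[Coh] M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. *SODA*, 2016.

[FKL] C. Freksen, L. Kamma, K. G. Larsen. Fully understanding the hashing trick. *NeurIPS*, 2018.

[Hei] D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.

[Jag] M. Jagadeesan. Understanding sparse JL for feature hashing. *NeurIPS*, 2019.

[KLS] R. Kyng, K. Luh, Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 2020.

[KN] D. Kane, J. Nelson. Sparser Johnson-Lindenstrauss transforms. *J. ACM*, 2014.

[LS] R. Latała, W. Świątkowski. Norms of randomized circulant matrices. *Electron. J. Probab.*, 2022.

[NN] J. Nelson, H. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013.

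[Seg] Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.*, 2000.

[Tik] K. Tikhomirov. Level-set entropy and sparse randomized embeddings. arXiv:2607.23017.

[Tro] J. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

[W+] K. Weinberger, A. Dasgupta, J. Langford, A. Smola, J. Attenberg. Feature hashing for large scale multitask learning. *ICML*, 2009.
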